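# Sharp Risk of Fréchet Regression under Approximate Curvature Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for Fréchet regression that are free of dimension and entropy usually require an exact curvature bound, which an arbitrarily small error in the distances can destroy. This study determines the statistical price of an additive error $\epsilon$ in the comparison inequality. Over metric spaces satisfying the $\mathrm{CAT}(0)$ midpoint inequality up to $\epsilon\le\sigma$, the minimax squared error for estimating a Fréchet mean from $n$ observations of variance at most $\sigma^2$ is of exact order
$$\frac{\sigma^2}{n}+\sigma\epsilon\log\frac{2\sigma}{\epsilon}.$$
The sample Fréchet mean attains this order, and no estimator avoids the logarithm. Over geodesic $\epsilon$-hyperbolic spaces the exact order is $\sigma^2/n+\sigma\epsilon$, improving an earlier error floor of order $\sqrt\epsilon$. Matching rates follow for kernel regression, and the upper bound extends to positive curvature. These results cannot be obtained by passing to a nearby $\mathrm{CAT}(0)$ space, because in general none exists.

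## 1 Introduction

Fréchet regression (Petersen and Müller, 2019) describes a response $Y$ in a metric space $(\mathcal M,d)$ through the conditional Fréchet mean
$$\mu^*(x)\in\operatorname*{arg\,min}_{z\in\mathcal M}\mathbb E[d^2(Y,z)\mid X=x].$$
Under an exact upper curvature bound, with a size restriction if the bound is positive, its estimation is well understood. Dimension-free rates are known for inductive and sample means (Sturm, 2003; Le Gouic et al., 2023; Escande, 2024; Brunel and Serres, 2025; Boukhateb et al., 2026) and for kernel regression (Schötz, 2026). However, networks, discretized manifolds and spaces with measured distances usually satisfy no such bound.

For this reason, Kimura and Bondell (2025, Appendix C) supplemented their analysis of Fréchet regression with $\epsilon$-approximate $\mathrm{CAT}(K)$ spaces, in which triangle comparison may fail by $\epsilon$. Related notions are bolic spaces (Kasparov and Skandalis, 2003) and rough $\mathrm{CAT}(0)$ spaces (Buckley and Falk, 2012). Kimura and Bondell observed that two Fréchet means of one distribution are then $O(\sqrt\epsilon)$ apart. This describes how well the target is defined, but leaves open how well it can be estimated.

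The closest result on estimation is due to Ohta (2024), whose law of large numbers in $\epsilon$-hyperbolic spaces has a mean squared error floor $O(\sqrt\epsilon)$. A direct use of the leave-one-out arguments of the exact theory gives the same order, since replacing one observation may now move the sample mean by order $\sqrt\epsilon$ instead of $1/n$.

This study finds the true floor. The upper bound rests on a decoupling lemma that uses only midpoints. The lower bound comes from a space in which errors of size $\epsilon$ accumulate over $\log(1/\epsilon)$ scales. Hyperbolicity prevents this accumulation, which gives a minimax form to the suggestion of Kimura and Bondell that negative curvature favors estimation.

## 2 Notation

All metric spaces are separable, all distributions have finite second moments, and all estimators are measurable. For a distribution $\nu$, write
$$F_\nu(z)=\int d^2(y,z)\,d\nu(y),\qquad R_\nu=\sqrt{F_\nu},\qquad \sigma(\nu)=\inf_z R_\nu(z).$$
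The $L^2$ norm of a random variable is $\|\cdot\|_2$, and $W_2$ is the quadratic Wasserstein distance. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise, and $\asymp$ denotes equality up to such constants.

**Definition 2.1** ($\epsilon$-approximate $\mathrm{CAT}(K)$ space; Kimura and Bondell, 2025). A geodesic space is *$\epsilon$-approximate $\mathrm{CAT}(K)$* if $d(x,y)\le d(\bar x,\bar y)+\epsilon$ whenever $x,y$ lie on a geodesic triangle and $\bar x,\bar y$ are their comparison points in the plane of curvature $K$. For $K>0$, only perimeters below $2\pi/\sqrt K$ are considered.

**Definition 2.2** ($\epsilon$-midpoint space). A metric space is an *$\epsilon$-midpoint space* if every pair $x,y$ admits a point $m(x,y)$, called its midpoint, such that for all $z$,
$$d^2(z,m(x,y))+\tfrac14d^2(x,y)\le\tfrac12\big(d(z,x)+\epsilon\big)^2+\tfrac12\big(d(z,y)+\epsilon\big)^2.\tag{1}$$

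Complete $0$-midpoint spaces are exactly the complete $\mathrm{CAT}(0)$ spaces. For $\epsilon>0$ the space may be discrete.

**Definition 2.3** (Hyperbolicity). Let $(x|y)_o=\frac12(d(o,x)+d(o,y)-d(x,y))$. A space is *$\delta$-hyperbolic* if $(x|y)_o\ge\min\{(x|z)_o,(y|z)_o\}-\delta$ for all $o,x,y,z$.

**Definition 2.4** ($\epsilon$-mean). A point $\mu$ is an *$\epsilon$-mean* of $\nu$ if $R_\nu(\mu)\le\sigma(\nu)+\epsilon$. The set of $0$-means, that is, of Fréchet means, is $\mathrm{Mean}(\nu)$.

For $\epsilon>0$, an $\epsilon$-mean can be chosen measurably as the first qualifying point of a dense sequence.

**Definition 2.5** (Minimax risk). For a class $\mathcal C$ of spaces,
$$\mathcal R_n(\mathcal C,\sigma)=\sup_{\mathcal M\in\mathcal C}\ \inf_T\ \sup_\nu\ \mathbb E\,d^2\big(T(Y_1,\dots,Y_n),\mathrm{Mean}(\nu)\big).$$
Here the $Y_i$ are i.i.d. from $\nu$, with $\sigma(\nu)\le\sigma$ and $\mathrm{Mean}(\nu)\ne\emptyset$.

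Thus the estimator knows the space, and only needs to approach one of the Fréchet means.

## 3 Theory

Complete proofs are collected in Appendix B.

### 3.1 Geometry of Approximate Midpoints

The first lemma relates the definitions and shows that (1) survives errors in the metric.

**Lemma 3.1.**

i) An $\epsilon$-approximate $\mathrm{CAT}(K)$ space with $K\le0$ is an $\epsilon$-midpoint space.

ii) A geodesic $\delta$-hyperbolic space is $4\delta$-approximate $\mathrm{CAT}(K)$ for every $K$.

iii) If a correspondence between $\mathcal M$ and an $\epsilon$-midpoint space changes distances by at most $\eta$, then $\mathcal M$ is an $(\epsilon+3\eta)$-midpoint space.

One might hope, conversely, that every such space is close to a subset of a $\mathrm{CAT}(0)$ space. The following consequence of a theorem of Eskenazis et al. (2019) rules this out.

**Proposition 3.2.** For every $\epsilon>0$ there is a compact geodesic $\epsilon$-hyperbolic space of diameter $1$ such that every map from it into a complete $\mathrm{CAT}(0)$ space changes some distance by at least $1/7$.

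The analysis must therefore work with (1) itself. Part ii) of the next lemma follows Ohta (2024, Proposition 3.3).

**Lemma 3.3.** Let $\mathcal M$ be an $\epsilon$-midpoint space with $\epsilon>0$, and let $\mu$ be an $\epsilon$-mean of $\nu$.

i) $d(z,m(x,y))\le\frac12d(z,x)+\frac12d(z,y)+\epsilon$ for all $x,y,z$.

ii) $\frac12d^2(z,\mu)\le F_\nu(z)-F_\nu(\mu)+8\epsilon R_\nu(z)+6\epsilon^2$ for all $z$.

iii) If $\sigma(\nu),\sigma(\nu'),\epsilon\le\sigma$, then $F_{\nu'}(\mu)-\sigma^2(\nu')\le C\big(W_2^2(\nu,\nu')+\sigma\epsilon\big)$.

### 3.2 Decoupling by Repeated Midpoints

The influences of the arguments of a function can have a sum much larger than its variance. The main tool shows that logarithmically many rounds of midpoints remove this excess.

**Lemma 3.4** (Decoupling). Let $\mathcal M$ be an $\epsilon$-midpoint space and $k=2^J$. Let $\omega,\xi_1,\dots,\xi_k$ be independent, and let $Z=Z(\omega,\xi)$ be a square-integrable random point with countably many values. Put
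$$s=\|d(Z(\omega,\xi),Z(\omega,\xi'))\|_2,$$
where $\xi'$ is an independent copy of $\xi=(\xi_1,\dots,\xi_k)$. On an enlarged probability space there are random points $Z_l,Z_l'$, $1\le l\le k$, with the following properties.

i) $Z_l$ is obtained by $J$ rounds of pairwise midpoints from $2^J$ points. Each of these is $Z$ evaluated after some of the $\xi_j$, $j\ne l$, have been replaced by independent copies.

ii) $Z_l'$ is independent of $\xi_l$.

iii) $\big(\sum_l\mathbb E\,d^2(Z_l,Z_l')\big)^{1/2}\le s+15\sqrt k\,\epsilon$.

*Sketch of Proof.* i) Resampling the two halves of $\xi$ gives four points. ii) In a Euclidean quadrilateral, the squared lengths of the two segments joining midpoints of opposite sides add up to half the sum of the squared diagonals. Inequality (1) gives this as an upper bound, with additive error only. iii) No multiplicative constant is lost, so the step can be iterated.

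### 3.3 Convergence Rates and Concentration

Let $Y_1,\dots,Y_n$ be independent with laws $\nu_i$. Fix weights $w_i\ge0$ with sum $1$, and write $|w|^2=\sum_iw_i^2$. Let $\hat\mu$ be any $\epsilon$-mean of $\hat\nu=\sum_iw_i\delta_{Y_i}$. For a target $\mu\in\mathcal M$, define the bias term
$$B=\sum_iw_i\big(F_{\nu_i}(\mu)-\sigma^2(\nu_i)\big).$$
It vanishes when $\mu$ is a Fréchet mean of every $\nu_i$.

**Theorem 3.5** (Weighted Fréchet means). Let $\mathcal M$ be an $\epsilon$-midpoint space, with $0<\epsilon\le\sigma$ and $\sigma(\nu_i)\le\sigma$ for all $i$. Then
$$\mathbb E\,d^2(\hat\mu,\mu)\le C\eta,\qquad\eta=\sigma^2|w|^2+\sigma\epsilon\log\frac{2\sigma}{\epsilon}+B.$$
If also $\mathrm{diam}(\mathcal M)\le\sigma$, then for all $t\ge C\sqrt\eta$,
$$\mathbb P[d(\hat\mu,\mu)>t]\le\exp\Big(-\frac{ct^2}{\sigma^2|w|^2}\Big).$$

*Sketch of Proof.* i) Split the sample into $k$ blocks and apply Lemma 3.4 to $\hat\mu$. ii) The point $Z_l$ fits block $l$ as well as $\hat\mu$ does, up to $J\epsilon$, and is close to a point independent of that block. iii) This limits overfitting, and Lemma 3.3 ii) turns the limit into a distance bound.

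Passing to a cone gives the same risk bound in positive curvature, under the diameter condition of Kimura and Bondell (2025).

**Theorem 3.6** (Positive curvature). Let $\mathcal M$ be $\epsilon$-approximate $\mathrm{CAT}(1)$, with $0<\epsilon\le1$ and diameter at most $D<\pi/2$. Then
$$\mathbb E\,d^2(\hat\mu,\mu)\le C_D\big(|w|^2+\epsilon\log(2/\epsilon)+B\big).$$

Other values $K>0$ follow by scaling. Under hyperbolicity, a different argument removes the logarithm.

**Theorem 3.7** (Hyperbolic spaces). Let $\mathcal M$ be geodesic and $\delta$-hyperbolic. Let $Y_1,\dots,Y_n$ be i.i.d. from $\nu$, where $\sigma(\nu)\le\sigma$ and $0<\delta\le\sigma$. If $\mu$ and $\hat\mu$ are $\delta$-means of $\nu$ and of the empirical measure, then
$$\mathbb E\,d^2(\hat\mu,\mu)\le C(\sigma^2/n+\sigma\delta).$$

**Implications:** No covering number, compactness or uniqueness assumption enters these bounds. They apply to the usual sample Fréchet mean whenever it exists, so $\epsilon$ need not be known.

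### 3.4 Minimax Rates

The main theorem shows that Theorems 3.5 and 3.7 cannot be improved by any estimator.

**Theorem 3.8** (Minimax risk). For all $n\ge1$ and $0<\epsilon\le\sigma$,
$$\mathcal R_n(\epsilon\text{-midpoint spaces},\sigma)\asymp\frac{\sigma^2}n+\sigma\epsilon\log\frac{2\sigma}\epsilon,\tag{2}$$
$$\mathcal R_n(\text{geodesic }\epsilon\text{-hyperbolic spaces},\sigma)\asymp\frac{\sigma^2}n+\sigma\epsilon.\tag{3}$$
For $\epsilon$-approximate $\mathrm{CAT}(K)$ spaces with $K\le0$, using the convention $1/0=\infty$,
$$c\Big(\frac{\sigma^2}n+\sigma\epsilon\Big)\le\mathcal R_n\le C\Big(\frac{\sigma^2}n+\sigma\epsilon\min\Big\{\log\frac{2\sigma}\epsilon,\ 1+\frac1{\epsilon\sqrt{|K|}}\Big\}\Big).\tag{4}$$

*Sketch of Proof.* i) The real line forces the term $\sigma^2/n$. ii) A finite metric graph forces $\sigma\epsilon$. iii) The logarithm is forced by a family of small triangles over a simplex, whose sizes follow an entropy function (see Appendix A).

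For regression, let $(X_i,Y_i)$ be i.i.d. with $X_i$ uniform on $[0,1]^p$. Assume that the conditional laws satisfy
$$\sigma(\nu_x)\le1,\qquad W_2(\nu_x,\nu_{x'})\le\|x-x'\|^\beta,\qquad0<\beta\le1.$$
The Nadaraya–Watson estimator $\hat\mu_n^*(x)$ is an $\epsilon$-mean of the responses with $\|X_i-x\|\le n^{-1/(2\beta+p)}$, or of all responses if there are none.

**Corollary 3.9** (Fréchet regression). Let $0<\epsilon\le1$, let $\mathcal M$ be an $\epsilon$-midpoint space, and let $\mu^*(x)$ be any $\epsilon$-mean of $\nu_x$. Then
$$\sup_{x\in[0,1]^p}\mathbb E\,d^2(\hat\mu_n^*(x),\mu^*(x))\le C_{p,\beta}\Big(n^{-\frac{2\beta}{2\beta+p}}+\epsilon\log\frac2\epsilon\Big).$$
In geodesic $\epsilon$-hyperbolic spaces the logarithm can be omitted. At each $x$, both rates are minimax over the respective classes of spaces.

**Implications:** An error $\epsilon$ in the curvature condition leaves the Euclidean rate intact until that rate reaches $\epsilon\log(2/\epsilon)$. Beyond this point, more data cannot improve the worst case over the class.

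## 4 Conclusion

Fréchet regression tolerates additive violations of a curvature bound, even when the response space is far from every $\mathrm{CAT}(0)$ space. The cost in squared error has exact order $\sigma\epsilon\log(2\sigma/\epsilon)$ under the midpoint inequality, and $\sigma\epsilon$ under hyperbolicity.

**Limitations:** The spaces that force the logarithm satisfy Definition 2.2, but are not claimed to satisfy the narrower Definition 2.1. For that class, (4) is sharp when $\epsilon\sqrt{|K|}$ is bounded below, and otherwise leaves a gap of at most one logarithm. The lower bound in (2) uses a space that depends on $n$, so a fixed space may allow a smaller floor. Computation and numerical performance are not studied.

## Appendix A. Intuitive Understanding of the Logarithm

Entropy on a simplex is affine along each segment up to $\log2$, although its range grows with the dimension. This is a classical source of counterexamples to stability (Ribe, 1979; Casini and Papini, 1993). A truncated entropy multiplied by $\epsilon$ therefore violates convexity by $O(\epsilon)$ while varying by order $\epsilon\log(1/\epsilon)$.

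To place such a function inside a Fréchet functional, take an equilateral triangle of side $a$ with a leg at each vertex. Shorten the legs as $a$ grows, so that the distances between their tips stay fixed. No pair of tips detects $a$, but the smallest average distance to all three tips increases linearly in $a$.

When $a$ follows the entropy, the Fréchet mean is pulled toward a vertex of the simplex. A code then hides the correct vertex from the sample, in the spirit of the construction of Feldman (2016) in stochastic convex optimization.

## Appendix B. Proofs

### B.1 Proofs for Section 3.1

**Proof of Lemma 3.1.** i) Let $m$ be a geodesic midpoint of $x,y$, and let
$$h^2=\tfrac12d^2(z,x)+\tfrac12d^2(z,y)-\tfrac14d^2(x,y).$$
The model plane is $\mathrm{CAT}(0)$, so $d(z,m)\le h+\epsilon$. Squaring and using $2h\le d(z,x)+d(z,y)$ gives (1).

ii) The distance between two points of a geodesic triangle exceeds the distance between their images in the comparison tripod by at most $4\delta$ (see Ohta, 2024, proof of Lemma 4.2). The map from the model triangle to the same tripod is $1$-Lipschitz by the triangle inequality.

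iii) Transfer midpoints through the correspondence. Let $N(u,v)=((u^2+v^2)/2)^{1/2}$. The square root of the left side of (1) is at most
$$N\big(d(z,x)+\epsilon+\eta,\ d(z,y)+\epsilon+\eta\big)+\tfrac{\sqrt5}2\eta.$$
Now use $N(u+2\eta,v+2\eta)\ge N(u,v)+\sqrt2\,\eta$ for $u,v\ge0$. ∎

**Proof of Proposition 3.2.** Take an even $m$ with $\delta=\log2/\log(1+m)\le\min\{\epsilon,1/35\}$. Equip the discrete torus $G=\mathbb Z_{2m}^{m^2}$ with the metric
$$d(x,y)=\frac{\log(1+\|x-y\|_\infty)}{\log(1+m)}.$$
It has diameter $1$, and $d(x,y)\le\max\{d(x,z),d(z,y)\}+\delta$. If $d(x,z)$ is the smallest distance between $\{x,y\}$ and $\{z,w\}$, it follows that
$$d(x,y)+d(z,w)\le d(y,z)+d(x,w)+2\delta.$$
This gives the four-point form of $\delta$-hyperbolicity. The injective hull of $G$ is a compact geodesic space containing $G$, with the same diameter and hyperbolicity constant (Lang, 2013).

By Eskenazis et al. (2019, Theorem 5), every map $f$ from $G$ into a complete $\mathrm{CAT}(0)$ space satisfies
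$$\Big(\sum_{i=1}^{m^2}\mathbb E\,d^2(f(x+me_i),f(x))\Big)^{1/2}\le5m\big(\mathbb E\,d^2(f(x+s),f(x))\big)^{1/2},$$
where $x\in G$ and $s\in\{-1,1\}^{m^2}$ are independent and uniform. If $f$ changes distances by at most $\eta$, then $1-\eta\le5(\delta+\eta)$. Hence $\eta\ge1/7$. ∎

**Proof of Lemma 3.3.** i) Insert $d(x,y)\ge|d(z,x)-d(z,y)|$ in (1).

ii) Put $s=\sigma(\nu)$. Integrating (1) for the pair $z,\mu$ and using $F_\nu(m(z,\mu))\ge s^2$ gives
$$\tfrac12d^2(z,\mu)\le(R_\nu(z)+\epsilon)^2+(s+2\epsilon)^2-2s^2.$$
Now use $F_\nu(\mu)\le(s+\epsilon)^2$ and $s\le R_\nu(z)$.

iii) Let $z$ be an $\epsilon$-mean of $\nu'$, and put $m_0=m(\mu,z)$. For any $y,y'$ and $o=m(y',\mu)$, one has $d^2(y,m_0)\le2d^2(y,o)+2d^2(m_0,o)$. Applying (1) to both terms gives
$$d^2(y,m_0)+d^2(y',\mu)\le(d(y,y')+\epsilon)^2+(d(y,\mu)+\epsilon)^2+(d(m_0,y')+\epsilon)^2+(d(m_0,\mu)+\epsilon)^2.$$
Integrate against a coupling of $\nu,\nu'$ with cost $W^2$. Every distance involved has $L^2$ norm at most $C(\sigma+W)$, so
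$$F_\nu(m_0)+F_{\nu'}(\mu)\le W^2+F_\nu(\mu)+F_{\nu'}(m_0)+d^2(m_0,\mu)+C\epsilon(\sigma+W).$$
Here $F_\nu(\mu)\le F_\nu(m_0)+3\sigma\epsilon$. Part i) gives $d(m_0,\mu)\le\frac12d(\mu,z)+\epsilon$, and then (1) gives
$$F_{\nu'}(m_0)+d^2(m_0,\mu)\le\tfrac12F_{\nu'}(\mu)+\tfrac12F_{\nu'}(z)+C\epsilon(\sigma+W).$$
Thus $F_{\nu'}(\mu)-F_{\nu'}(z)\le C(W^2+\sigma\epsilon)$. Since $F_{\nu'}(z)\le\sigma^2(\nu')+3\sigma\epsilon$, taking the infimum over couplings completes the proof. ∎

### B.2 Proof for Section 3.2

**Proof of Lemma 3.4.** As in Enflo (1969), a four-point inequality is iterated. Enflo's inequality bounds a sum of influences from below, whereas an upper bound is needed here.

The claim is proved by induction, with $s+c_J\epsilon$ on the right side of iii), where $c_0=0$ and $c_J=6+\sqrt2c_{J-1}$. Note that $c_J\le15\cdot2^{J/2}$. For $J=0$, take $Z_1=Z(\omega,\xi)$ and $Z_1'=Z(\omega,\xi')$.

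For $J\ge1$, split $\xi$ into halves $U_1,V_1$, and let $U_2,V_2$ be independent copies. Put
$$Z_{ab}=Z(\omega,U_a,V_b),\qquad P_a=m(Z_{a1},Z_{a2}),\qquad Q_b=m(Z_{1b},Z_{2b}).$$
These points are measurable because $Z$ has countably many values. Let $u=\|d(Z_{11},Z_{21})\|_2$ and $v=\|d(Z_{11},Z_{12})\|_2$. Comparison with $Z(\omega,\xi')$ for a further copy $\xi'$ gives $u,v\le2s$.

Put $\kappa=\max_b\|d(Z_{2b},P_1)\|_2$. Inequality (1), applied first to $P_1$ and then to $P_2$, yields
$$\kappa^2+\tfrac14v^2\le\tfrac12(u+\epsilon)^2+\tfrac12(s+\epsilon)^2,\qquad\|d(P_1,P_2)\|_2^2+\tfrac14v^2\le(\kappa+\epsilon)^2.$$
Lemma 3.3 i) gives $\kappa\le\frac32s+\epsilon$. Therefore
$$s_P^2:=\|d(P_1,P_2)\|_2^2\le\tfrac12(s^2+u^2-v^2)+6s\epsilon+4\epsilon^2.$$
The same bound holds for $s_Q=\|d(Q_1,Q_2)\|_2$ with $u$ and $v$ exchanged. Adding the two gives
$$s_P^2+s_Q^2\le(s+6\epsilon)^2.\tag{5}$$

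Apply the induction hypothesis to $P_1$ as a function of $U_1$, with $(\omega,V_1,V_2)$ in the role of $\omega$. This defines $Z_l,Z_l'$ for the first half of the indices. For the second half, apply it to $Q_1$ as a function of $V_1$, with $(\omega,U_1,U_2)$ in the role of $\omega$. Properties i) and ii) hold by construction. By (5), the left side of iii) is at most
$$\big((s_P+c_{J-1}\epsilon)^2+(s_Q+c_{J-1}\epsilon)^2\big)^{1/2}\le s+6\epsilon+\sqrt2c_{J-1}\epsilon.\qquad∎$$

### B.3 Proofs for Section 3.3

Write $\hat F=F_{\hat\nu}$, $\hat R=R_{\hat\nu}$ and $\rho=\|d(\hat\mu,\mu)\|_2$. The last quantity is finite, since $d(\hat\mu,\mu)\le2\hat R(\mu)+\epsilon$.

**Proof of Theorem 3.5.** Let $k=2^J$ be the largest power of two not exceeding $\min\{|w|^{-2},\sigma/\epsilon\}$. Assign each index independently to one of $k$ blocks, and let $\pi_l$ be the total weight of block $l$. The expected value of $\sum_l\pi_l^2$ is at most $|w|^2+1/k\le2/k$. Fix an assignment satisfying this bound, and let $\xi_l$ collect the observations in block $l$, which may be empty.

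Let $Z$ be a countably valued, square-integrable function of the sample. Apply Lemma 3.4 and put $s_l=\|d(Z_l,Z_l')\|_2$. By the Cauchy–Schwarz inequality,
$$\sum_l\pi_ls_l\le C\big(k^{-1/2}\|d(Z,\mu)\|_2+\epsilon\big).\tag{6}$$
Let $i$ belong to block $l$. Each of the points that form $Z_l$ has the same joint law with $Y_i$ as $Z$ has. Independence and $J$ applications of Lemma 3.3 i) therefore give
$$\sigma(\nu_i)\le\|d(Y_i,Z_l')\|_2\le\|d(Y_i,Z_l)\|_2+s_l\le\|d(Y_i,Z)\|_2+J\epsilon+s_l.$$
Hence $\mathbb E\,d^2(Y_i,Z)\ge\sigma^2(\nu_i)-2\sigma(J\epsilon+s_l)$. Sum with the weights, and let $Z$ tend uniformly to $\hat\mu$, as separability permits. This gives
$$\mathbb E[\hat F(\mu)-\hat F(\hat\mu)]\le B+C\sigma\big(k^{-1/2}\rho+(J+1)\epsilon\big).\tag{7}$$
Apply Lemma 3.3 ii) to $\hat\nu$, and use $\mathbb E\hat R(\mu)\le\sigma+\sqrt B$. After the term linear in $\rho$ is absorbed,
$$\rho^2\le C\big(\sigma^2/k+(J+1)\sigma\epsilon+B\big).$$
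Since $\sigma^2/k\le2\sigma^2|w|^2+2\sigma\epsilon$ and $J\le\log_2(\sigma/\epsilon)$, this is at most $C\eta$.

For the tail bound, let
$$V_u=\sup\{\hat F(\mu)-\hat F(z):d(z,\mu)\le u\}.$$
By (7) and the definition of an $\epsilon$-mean, $\mathbb EV_u\le C\eta$. Changing $Y_i$ changes $V_u$ by at most $4w_i\sigma u$. If $u/2<d(\hat\mu,\mu)\le u$ and $u\ge C\sqrt\eta$ with $C$ large, then Lemma 3.3 ii) gives
$$V_u\ge u^2/8-14\sigma\epsilon\ge\mathbb EV_u+u^2/16.$$
By McDiarmid's inequality, this has probability at most $\exp(-u^2/(2048\sigma^2|w|^2))$. Sum over $u=2^jt$, $j\ge1$, using $t^2\ge C^2\sigma^2|w|^2$. ∎

**Proof of Theorem 3.6.** In this proof, constants depend on $D$. After moving $\hat\mu$ by at most $\epsilon$, one may assume that it is a countably valued $2\epsilon$-mean. Choose $k=2^J$ and the blocks as above, with $\sigma=1$. Put $\alpha=D\cot D$ and $\theta=\alpha/(3D)$. One may assume $J\epsilon\le\theta/2$, since otherwise $\epsilon$ is bounded below and the claim is trivial.

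For $y\in\mathcal M$ and a unit-speed geodesic $\gamma$, let $g(t)$ be the squared distance between the spherical comparison points of $y$ and $\gamma(t)$. Spherical balls of radius below $\pi/2$ are convex, and the Hessian of the squared distance at distance $r$ is at least $2r\cot r$. Hence
$$g\le D^2,\qquad g''\ge2\alpha,\qquad d^2(y,\gamma(t))\le g(t)+C\epsilon.\tag{8}$$
Let $z$ lie at fraction $\min\{1/2,\theta/(2D)\}$ of a geodesic from $\mu$ to $\hat\mu$. Then $d(z,\mu)\le\theta/2$, and (8) gives
$$\hat F(z)-\hat F(\mu)\le-c\,d^2(\hat\mu,\mu)+C\epsilon.\tag{9}$$

Equip $\mathcal K=(0,1]\times\mathcal M$ with the Euclidean cone metric, whose square is $\lambda^2+\lambda'^2-2\lambda\lambda'\cos d(x,x')$. The cone over a geodesic from $x$ to $x'$ is a planar sector. Use its Euclidean midpoint to define $m((\lambda,x),(\lambda',x'))$. The cone over a spherical comparison triangle lies in $\mathbb R^3$, and cone distance is increasing and $1$-Lipschitz in the angle. So the distance from any point of $\mathcal K$ to this midpoint exceeds the Euclidean median by at most $\epsilon$. As in Lemma 3.1 i), $\mathcal K$ is an $\epsilon$-midpoint space.

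Define $f_y(\lambda,x)=\lambda\big(d^2(y,x)-d^2(y,\mu)\big)$, which is $C$-Lipschitz on $\mathcal K$. Suppose that the endpoints of $\gamma$ are within $\theta$ of $\mu$. Then $|\sqrt g-d(y,\mu)|\le3\theta$, so $G=g-d^2(y,\mu)$ satisfies $G\ge-6D\theta=-2\alpha$. Thus $G''+G\ge0$, which means that $\lambda G(t)$ is convex on the sector with polar coordinates $(\lambda,t)$. By (8),
$$f_y(m(P,Q))\le\tfrac12f_y(P)+\tfrac12f_y(Q)+C\epsilon\tag{10}$$
whenever the base points of $P,Q$ are within $\theta$ of $\mu$.

Apply Lemma 3.4 in $\mathcal K$ to $Z=(1,z)$. Each round increases the largest distance of a base point from $\mu$ by at most $\epsilon$, so (10) applies in all $J$ rounds. For $i$ in block $l$,
$$\mathbb Ef_{Y_i}(Z)\ge\mathbb Ef_{Y_i}(Z_l')-Cs_l-CJ\epsilon\ge\sigma^2(\nu_i)-F_{\nu_i}(\mu)-Cs_l-CJ\epsilon.$$
The last step uses independence and $\lambda\le1$. Sum with the weights, and use (9) and (6) with center $(1,\mu)$. This gives $c\rho^2\le B+Ck^{-1/2}\rho+C(J+1)\epsilon$, and the theorem follows. ∎

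**Proof of Theorem 3.7.** All Gromov products are based at $\mu$. Put $r(y)=d(y,\mu)$, $r_i=r(Y_i)$, $t=\sqrt{\sigma\delta}$ and $t'=t+\delta\le2t$. Note that $\mathbb Er_i^2\le4\sigma^2$. Let $\chi_{q,u}(y)=1$ if $(y|q)\ge u$, and $\chi_{q,u}(y)=-1$ otherwise. If $z\in[\mu,q]$ is at distance $u$ from $\mu$, hyperbolicity gives
$$d(y,z)\le r(y)+u-2\min\{(y|q),u\}+2\delta.\tag{11}$$

*Step 1: the population.* For every $q$,
$$\int r\chi_{q,t}\,d\nu\le10t.\tag{12}$$
This is trivial if $d(\mu,q)<t$. Otherwise, take $u=t$ in (11). Together with the triangle inequality, it gives $d(\cdot,z)\le r-t\chi_{q,t}+2\delta$. Hence
$$F_\nu(\mu)-3\sigma\delta\le F_\nu(z)\le F_\nu(\mu)-2t\int r\chi_{q,t}\,d\nu+8\sigma\delta+9t^2,$$
which is (12).

*Step 2: the sample.* Put $\ell=d(\hat\mu,\mu)$, $\chi=\chi_{\hat\mu,t'}$ and $H=n^{-1}\sum_ir_i\chi(Y_i)$. Then
$$\ell^2\le C\big(H_+^2+\delta\hat R(\mu)+\sigma\delta\big).\tag{13}$$
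To see this, assume $\ell>t'$, and take $z\in[\mu,\hat\mu]$ at distance $t'$ from $\mu$. Let $\tilde r(y)=r(y)+t'-2\min\{(y|\hat\mu),t'\}\ge0$. By (11) and $d(y,\hat\mu)=r(y)+\ell-2(y|\hat\mu)$,
$$|\tilde r-r|\le t',\qquad d(\cdot,z)\le\tilde r+2\delta,\qquad d(\cdot,\hat\mu)\ge\tilde r-(\ell-t')\chi.$$
The last inequality implies $d^2(\cdot,\hat\mu)\ge\tilde r^2-2(\ell-t')\tilde r\chi$. Therefore
$$\hat F(z)-\hat F(\hat\mu)\le2(\ell-t')(H+t')+C\delta(\hat R(\mu)+\sigma).$$
By Lemmas 3.1 and 3.3 ii), the left side is at least $\frac12(\ell-t')^2-C\delta(\hat R(\mu)+\sigma)$. This proves (13).

*Step 3: the size of $H$.* Let $H_j=n^{-1}\sum_{i\ne j}r_i\chi_{Y_j,t}(Y_i)$. Independence and (12) give
$$\mathbb E[(H_j)_+^2\mid Y_j]\le C(\sigma^2/n+\sigma\delta).\tag{14}$$
If $\chi(Y_j)=1$, hyperbolicity gives $\chi\le\chi_{Y_j,t}$, so $H\le r_j/n+H_j$. Put $S=n^{-1}\sum_ir_i$. When $H>0$, these indices $j$ contribute at least half of $S$. Averaging over them with weights proportional to $r_j$, and using $r_j\le nS$, gives
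$$H_+^2\le\frac4{n^2}\sum_jr_j^2+\frac4{nS}\sum_jr_j(H_j)_+^2.$$
One may assume $\mathbb ES>0$. On the event $S\ge\mathbb ES/2$, replace $1/S$ by $2/\mathbb ES$ and apply (14). On its complement, $H_+\le S\le|S-\mathbb ES|$, whose second moment is at most $4\sigma^2/n$. Thus $\mathbb EH_+^2\le C(\sigma^2/n+\sigma\delta)$, and (13) completes the proof. ∎

### B.4 Proofs for Section 3.4

Two constructions are needed. In both, $\epsilon$ is below a small absolute constant and $n$ is arbitrary.

**Lemma B.1.** There is a $C\epsilon$-hyperbolic finite metric graph on which every estimator has risk at least $c\epsilon$ for some $\nu$ with $\sigma(\nu)\le2$.

*Proof.* Put $r=\sqrt{\epsilon/8}\ge\epsilon$. Take six vertices with heights
$$h(y_1)=h(y_2)=-1,\qquad h(u)=-r,\qquad h(v)=r,\qquad h(y_3)=h(y_4)=1.$$
Form the tree with edges $y_1v$, $y_2u$, $uv$, $vy_3$, $uy_4$, on each of which $h$ is an isometry. Join any two points of the tree with a common height in $\epsilon\mathbb Z$ by a rung of length $\epsilon$, on which $h$ is constant. The path $y_1vy_3$ covers all heights monotonically, so
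$$|h(p)-h(q)|\le d(p,q)\le|h(p)-h(q)|+C\epsilon.$$
In particular, the graph is $C\epsilon$-hyperbolic.

Let $F$ be the Fréchet functional of the uniform law on the four $y_j$. Consider a tree point $z$ with $|h(z)|\le r/2$. For two of the $y_j$, the tree path from $z$ is longer than the height difference by at least $r$. A path using a rung is longer by at least $\epsilon$. Hence $\sum_jd(z,y_j)\ge4+2\epsilon$. This extends to the rungs at these heights, along which each $d(\cdot,y_j)$ is concave. So $F>1+\epsilon$ on $\{|h|\le r/2\}$.

On the other hand, the distances from $u$ to $y_1,\dots,y_4$ are at most $1-r+\epsilon$, $1-r$, $1+r$, $1+r$. Thus
$$F(u)\le1+r^2+\epsilon/2+\epsilon^2/4<1+\epsilon.$$

Let $\nu_\pm$ give mass $(1\pm\zeta)/4$ to each of $y_3,y_4$, and $(1\mp\zeta)/4$ to each of $y_1,y_2$. For small $\zeta>0$, their Fréchet means satisfy $|h|>r/2$. Moreover, $F_{\nu_\pm}=F\pm\zeta G$, where $G>0$ on $\{h<-r/2\}$. The isometry exchanging $u\leftrightarrow v$, $y_1\leftrightarrow y_4$, $y_2\leftrightarrow y_3$ preserves $F$ and changes the signs of $h$ and $G$. Hence all means of $\nu_+$ have $h>r/2$, and all means of $\nu_-$ have $h<-r/2$.

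The two sample laws differ by at most $n\zeta$ in total variation. Le Cam's two-point bound gives risk at least $r^2(1-n\zeta)/8$. Take $\zeta\le1/(2n)$. ∎

**Lemma B.2.** There is a compact $C\epsilon$-midpoint space on which every estimator has risk at least $c\epsilon\log(1/\epsilon)$ for some $\nu$ with $\sigma(\nu)\le2$.

*Proof.* Set
$$\tau=\epsilon^{1/3},\quad L=\log(1+1/\tau),\quad A=\epsilon L,\quad\Lambda=\epsilon L^2,\quad\theta=\tfrac1{\sqrt3}-\tfrac12,\quad r^2=\theta A/4.$$

*Step 1: the base.* Fix a prime $N>2n$. Let $\mathcal S$ consist of the graphs $S\subset\mathbb F_N^2$ of polynomials of degree at most $n$. Distinct graphs share at most $n$ of their $N$ points. Let $\Delta$ be the simplex of probability vectors $x=(x_T)_{T\in\mathcal S}$, with $|x-x'|$ equal to $r$ times the Euclidean distance. For $i\in\mathbb F_N^2$, let $\Delta_i$ be the face spanned by the graphs containing $i$. Define
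$$\psi(u)=u\log(1+u/\tau),\qquad a(x)=2A-\epsilon\sum_T\psi(x_T).$$
Then $A\le a\le2A$, and $a=A$ at the vertices. With $x_t=(1-t)x+tx'$,
$$|x-x'|\le\Lambda\implies|a(x)-a(x')|\le\epsilon,\tag{15}$$
$$|a(x_t)-(1-t)a(x)-ta(x')|\le\epsilon.\tag{16}$$
For (15), the bound $0\le\psi'(u)\le2\sqrt{u/\tau}$ makes $a$ Lipschitz with constant $2\epsilon/(r\sqrt\tau)$, and $2\Lambda\le r\sqrt\tau$ for small $\epsilon$. For (16), $\psi$ is convex and
$$\psi((1-t)u+tu')\ge(1-t)\psi(u)+t\psi(u')+(1-t)u\log(1-t)+tu'\log t.$$
Summed over the coordinates, the last two terms are at least $-\log2$.

*Step 2: the fiber.* Let $\Phi$ be a solid equilateral triangle of side $1$, with a unit interval attached at each vertex. Call the free ends $o_1,o_2,o_3$. For $a\in[A,2A]$, let $e_a$ be the path metric obtained by scaling the triangle by $a$ and the intervals by $2A-a/2$. This metric is $\mathrm{CAT}(0)$ with diameter $4A$. Distinct tips are $4A$ apart for every $a$, and $|e_a-e_{a'}|\le|a-a'|$.

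Put $b_j(a,f)=e_a(f,o_j)$. The Fermat point of the triangle is its center, so
$$\min_f\tfrac13\sum_jb_j(a,f)=2A+\theta a,\tag{17}$$
and all three terms equal this value at the center.

Given $(a,f)$, $(a',f')$ and $t\in[0,1]$, put $\bar a=(1-t)a+ta'$. There is $g\in\Phi$ with
$$b_j(\bar a,g)\le(1-t)b_j(a,f)+tb_j(a',f'),\qquad j=1,2,3.\tag{18}$$
Indeed, each $(\Phi,e_a/a)$ is a subspace of the $\mathrm{CAT}(0)$ space formed by the unit triangle and three infinite rays. There $b_j(a,\cdot)=2A+a\beta_j$, where $\beta_j$ is the convex Busemann function of ray $j$, normalized to equal $-1/2$ at its vertex. Take the point $g$ at fraction $ta'/\bar a$ of the geodesic between the images of $f$ and $f'$. By convexity, $2A+\bar a\beta_j(g)$ is at most the right side of (18). If $g$ lies beyond the tip $o_l$ of $(\Phi,e_{\bar a}/\bar a)$, replace it by $o_l$. Then $b_l=0$ and the other two values decrease.

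*Step 3: the space.* On $[A,2A]\times\Phi$, define
$$e\big((a,f),(a',f')\big)=\min\Big\{\sup_g|e_a(f,g)-e_{a'}(f',g)|,\ \min_j\big(b_j(a,f)+b_j(a',f')\big)\Big\}.$$
Since distances between tips do not depend on $a$, each $b_j$ changes by at most $e$. This gives the triangle inequality whenever one of the two summands has the second form. The first form is itself a pseudometric, so $e$ is a pseudometric. Moreover,
$$e\le4A,\qquad\big|e\big((a,f),(a',f')\big)-e_a(f,f')\big|\le|a-a'|,\qquad e\big((a,f),(a',o_j)\big)=b_j(a,f).$$

The *slab* is $\Delta\times\Phi$ with the metric
$$d^2\big((x,f),(x',f')\big)=|x-x'|^2+e^2\big((a(x),f),(a(x'),f')\big).$$
For a slab point $p=(x,f)$, write $a_p=a(x)$ and $b_j(p)=b_j(a_p,f)$. Each sheet $\Delta\times\{o_j\}$ is isometric to $\Delta$. For every $(i,j)$, glue a Euclidean *page* $\Delta_i\times[0,1]$ to the slab, identifying $(x,0)$ with $(x,o_j)$. The resulting compact space is $(\mathcal M,d)$. Points of the closed pages are called *outer*.

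For comparison, let $d_a$ be the metric on the same set obtained by gluing the pages to the product $\Delta\times(\Phi,e_a)$. It is $\mathrm{CAT}(0)$ by the gluing theorem (Bridson and Haefliger, 1999, II.11.1). Three facts will be used.

(a) Between outer points, $d=d_a$ for every $a$. Between a slab point $p$ and an outer point, $d=d_{a_p}$. Both follow from the gluing formula, which involves only distances to the sheets.

(b) If $p$ is in the slab and $|a-a_p|\le\epsilon$, then $|d(p,z)-d_a(p,z)|\le8\epsilon$ for all $z$. For outer $z$, use (a). For $z$ in the slab, let $\ell$ be the distance between the base points of $p$ and $z$. If $\ell\le\Lambda$, use (15). Otherwise both distances lie between $\ell$ and $\ell+8A^2/\Lambda=\ell+8\epsilon$.

(c) Glue page $(i,j)$ to $\Delta\times[0,\infty)$ along $\Delta_i\times\{0\}$, obtaining another $\mathrm{CAT}(0)$ space. The map $\pi(p)=(x,b_j(p))$ preserves distances from slab points to points of this page. For slab points $p,q$,
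$$d^2(p,q)-16A^2\le|\pi(p)-\pi(q)|^2\le d^2(p,q).$$
The distance from $(x,b)$ to a point of the page is nondecreasing and $1$-Lipschitz in $b$.

*Step 4: interpolation in the slab.* Put
$$Q(t)=(1-t)d^2(z,p)+td^2(z,q)-t(1-t)d^2(p,q).$$
The claim of this step is that for slab points $p=(x,f)$, $q=(x',f')$ and $t\in[0,1]$, there is a point $m$ with
$$d^2(z,m)\le Q(t)+C\epsilon\big(d(z,p)+d(z,q)+\epsilon\big)\qquad\text{for all }z\in\mathcal M.\tag{19}$$
If $|x-x'|\le\Lambda$, take $m$ at fraction $t$ of the $d_{a_p}$-geodesic. By (15) and (b), all distances in (19) are within $8\epsilon$ of their values for $d_{a_p}$. The $\mathrm{CAT}(0)$ inequality then gives (19).

If $|x-x'|>\Lambda$, then $A^2=\epsilon\Lambda\le\epsilon(d(z,p)+d(z,q))$. Take $m=(x_t,g)$ with $g$ from (18). By (16),
$$b_j(m)\le(1-t)b_j(p)+tb_j(q)+\epsilon.$$
For $z$ in the slab, the Euclidean identity in $\Delta$ and $e\le4A$ give $d^2(z,m)\le Q(t)+20A^2$. For $z$ in page $(i,j)$, fact (c) bounds $d(z,m)$ by $\epsilon$ plus the distance from $z$ to $(1-t)\pi(p)+t\pi(q)$. That distance is at most $\max\{d(z,p),d(z,q)\}$, and its square is at most $Q(t)+4A^2$. So (19) holds in both cases.

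*Step 5: all midpoints.* It remains to prove (19) at $t=1/2$ when $q$ is outside the slab. Let $\gamma:[0,1]\to\mathcal M$ be the $d_a$-geodesic from $p$ to $q$, where $a=a_p$ if $p$ is in the slab and $a=A$ otherwise. Suppose that $\gamma(t)$ lies in the page of $q$, or that $p$ is outside the slab and $\gamma(t)$ lies in its page. Then
$$d^2(z,\gamma(t))\le Q(t)\qquad\text{for all }z.\tag{20}$$
If $p$ is outside the slab, (a) shows that $\gamma(t)$ is at fraction $t$ from $p$ to $q$ for every $d_a$. One of these metrics also reproduces the distances from $z$ to all outer points, which gives (20). If $p$ is in the slab and $z$ is outer, use $d_{a_p}$. If both $p$ and $z$ are in the slab, use (c) for the page of $q$. It preserves every distance involved except $d(z,p)$, which can only decrease.

If (20) applies at $t=1/2$, take $m=\gamma(1/2)$. Otherwise, let $\gamma(t_1)$ be the first point of $\gamma$ in the page of $q$. Let $t_0=0$ if $p$ is in the slab, and otherwise let $\gamma(t_0)$ be the last point in the page of $p$. Then $t_0<1/2<t_1$. Both points lie in the slab and satisfy (20), and by (a) their distance is $(t_1-t_0)d(p,q)$.

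Apply Step 4 to these two points, with $t$ determined by $(1-t)t_0+tt_1=1/2$. Since $Q$ is quadratic,
$$(1-t)Q(t_0)+tQ(t_1)-t(1-t)(t_1-t_0)^2d^2(p,q)=Q(1/2).$$
By (20), both points are within $\max\{d(z,p),d(z,q)\}$ of $z$, so the error term has the required form. Hence $\mathcal M$ is a $C\epsilon$-midpoint space.

*Step 6: locating the means.* Choose a point $y_{ij}$ at height $1$ in each page. Let $\nu_S$ be uniform on $\{y_{ij}:i\in S,\ 1\le j\le3\}$. From the center of the triangle over the vertex $S$ of $\Delta$, each of these points is at distance at most $2A+\theta A+\sqrt{1+2r^2}$. Thus
$$\sigma(\nu_S)\le1+2A+\tfrac54\theta A\le2.\tag{21}$$
The average distance from a Fréchet mean to the support obeys the same bound.

A point at height $h$ in a page of type $j$ is at least $1+h$ from the support points in other pages, and at least $1+h+4A$ from those of type $j'\ne j$. It is at least $1-h$ from the possible support point in its own page. Its average distance is therefore at least $1+8A/3$, which exceeds $1+2A+\frac54\theta A$. So every mean is a slab point $p=(x,f)$.

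For such a point, $d(p,y_{ij})\ge1+b_j(p)$. By (17) and (21), $a(x)\le5A/4$, that is,
$$\sum_T\psi(x_T)\ge3L/4.$$
Also, $d(p,y_{ij})\ge1+rx_T$ whenever $i\notin T$. For $T\ne S$, more than half of the $i\in S$ lie outside $T$. Hence (21) gives $x_T\le6A/r\le\tau$. It follows that $3L/4\le x_SL+\log2$, so $x_S\ge2/3$ for small $\epsilon$. The sets $\mathrm{Mean}(\nu_S)$ are thus at mutual distance at least $r/3$.

*Step 7: hiding the means.* Draw $S$ uniformly from $\mathcal S$. Given $n$ observations, the posterior is uniform on the graphs through the observed indices. There are at least $N$ of these, since a polynomial has $n+1$ coefficients. Any estimate is closer than $r/6$ to $\mathrm{Mean}(\nu_S)$ for at most one $S$. The Bayes risk is therefore at least
$$(1-1/N)\,r^2/36\ge c\epsilon\log(1/\epsilon).\qquad∎$$

**Proof of Theorem 3.8.** The upper bounds in (2) and (3) are Theorems 3.5 and 3.7. The real line belongs to every class, and its Gaussian location family gives the lower bound $\sigma^2/n$.

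For the remaining terms, apply Lemmas B.1 and B.2 with parameter $c\epsilon/\sigma$, for a small absolute constant $c$, and multiply the metrics by $\sigma/2$. The maximum of two lower bounds is at least half their sum, so (2) and (3) follow.

The lower bound in (4) follows from (3) and Lemma 3.1 ii). Its logarithmic upper bound follows from (2) and Lemma 3.1 i). For $K<0$, triangles in the model plane are $C|K|^{-1/2}$-slim, so $\mathcal M$ is $\delta$-hyperbolic with $\delta=C(\epsilon+|K|^{-1/2})$. If $\delta\le\sigma$, apply Theorem 3.7. Otherwise the estimator $Y_1$ has risk at most $\sigma^2\le\sigma\delta$. ∎

**Proof of Corollary 3.9.** Constants may depend on $p$ and $\beta$. Put $h=n^{-1/(2\beta+p)}$, and let $N_x$ be the number of predictors in the window. It is binomial with success probability at least $ch^p$, so
$$\mathbb E[N_x^{-1};N_x\ge1]+\mathbb P[N_x=0]\le C/(nh^p).$$
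Apply Theorem 3.5 conditionally on the predictors. By Lemma 3.3 iii), $B\le C(h^{2\beta}+\epsilon)$ if $N_x\ge1$, and $B\le C$ otherwise. This gives the first bound.

In the hyperbolic case, condition only on which predictors fall in the window. Their responses are i.i.d. from a mixture $\bar\nu$ with $W_2(\bar\nu,\nu_x)\le h^\beta$ and $\sigma(\bar\nu)\le2$. Apply Theorem 3.7 to $\bar\nu$. By Lemma 3.3 ii) and iii), an $\epsilon$-mean of $\bar\nu$ has squared distance at most $C(h^{2\beta}+\epsilon)$ from $\mu^*(x)$. An empty window is treated as before.

For the lower bounds, Gaussian regression on $\mathbb R$ with unit variance and a $\beta$-Hölder mean belongs to the model, and has pointwise minimax risk of order $n^{-2\beta/(2\beta+p)}$ (Stone, 1980). Taking $Y$ independent of $X$ and applying Theorem 3.8 gives the terms in $\epsilon$. ∎
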